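# Training Learned Indexes on Unsorted Streams with Multiplicative Guarantees

Claude

*Autonomous unpublished manuscript*

**Abstract.** A quantile sketch with $s$ words predicts ranks among $n$ keys to within about $n/s$. A model of the same size fitted to the sorted keys is often far more accurate, but its training labels are ranks, which an unsorted stream does not contain. We show that any family of monotone models with $d$-bit descriptions can be trained to mean absolute rank error $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ in two passes over an arbitrarily ordered stream. The space is $d\cdot\mathrm{poly}(\varepsilon^{-1}\log U)$ bits for a universe of size $U$. One pass requires $\Omega(n)$ bits, even for three line segments and a constant-factor guarantee. For mean squared error, the same space suffices with $O(\log\log n)$ passes. For the $p$-th power of the error and $O(\log n)$ passes, the optimal exponent of $n$ in the space is exactly $\max\{0,(p-2)/(p+1)\}$.

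## 1 Introduction

The *rank function* $R(t)$ of a data set counts the keys that are at most $t$. Approximating it in a stream is well understood in the worst case. The sketches of Greenwald and Khanna (GK) [8], Karnin, Lang, and Liberty (KLL) [11], and Gupta, Singhal, and Wu [9] achieve error about $n/s$ with $s$ words.

Real rank functions can often be described much more accurately in that space. Learned indexes [13] do so with line segments or neural networks, but even their single-pass constructions read the keys in sorted order [6, 12]. Training on a sample [15] or on a quantile sketch avoids the sort. It also adds an error that is linear in $n$ at fixed space, however good the best model is.

Schiefer, Chen, Indyk, Narayanan, Silwal, and Wagner [19] brought these two lines of work together. They observed that training a learned index takes linear memory or several passes, and instead placed linear interpolation inside KLL. Their sketch keeps a worst-case guarantee and, in experiments, has lower *average error over the keys*. The t-digest [5] and SplineSketch [16] also gain accuracy by interpolating. None of these methods is guaranteed to approach the error of the best model. We ask how many passes and how much memory such a guarantee takes.

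The closest results concern frequencies. Gilbert et al. [7] find $(1+\varepsilon)$-optimal histograms in one pass when error is summed over the whole universe, which makes it a fixed norm of a linear function of the stream. Chen, Indyk, and Wagner [4] sum the frequency error over the keys that occur. They find an exponential gap between one and two passes for additive error, and show that multiplicative guarantees need linear space with any constant number of passes. Our loss is also summed over the keys, but the monotonicity of ranks makes a multiplicative guarantee possible.

### 1.1 Our contributions.

Let OPT be the least mean error in a family of $2^d$ monotone models. Error is measured in array positions, so an additive $\varepsilon$ is a fraction of one position. The upper bounds below omit factors of $\mathrm{poly}(\varepsilon^{-1}\log U)$.

| Loss | Passes | Guarantee | Space | Theorem |
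|---|---|---|---|---|
| absolute | 2 | $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ | $d$ | 4.1 |
| absolute | 1 | $O(\mathrm{OPT}+1)$ | $\Omega(n)$ | 7.1 |
| absolute | 1, random order | $(1+\varepsilon)\mathrm{OPT}+\varepsilon n^{1/3}$ | $d$ | 7.2 |
| squared | $O(\log\log n)$ | $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ | $d$ | 6.1 |
| power $p\ge1$ | $O(\log n)$ | $(1+\varepsilon)\mathrm{OPT}+\varepsilon$ | $d\,n^{\max\{0,(p-2)/(p+1)\}}$ | 6.1 |
| power $p>2$ | $r$ | $O(\mathrm{OPT}+1)$ | $\Omega(n^{(p-2)/(p+1)}/r)$ | 6.2 |

To our knowledge, these are the first multiplicative guarantees for fitting rank models to unsorted data in small space. The key observation is that a rank error of size $\lambda$ forces about $\lambda$ neighboring errors of similar size. The *absolute* loss therefore controls a *sum of squares* that is sketchable. The first pass uses this sum to learn roughly where the keys lie, and the second measures errors there. We borrow the sketching of residuals from [7], dyadic CountSketch from [20], and subsampling by level sets from Indyk and Woodruff [10].

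For a general family, our algorithms search over all models after each pass. For $k$ line segments, Theorem 5.1 takes time polynomial in $U$ and outputs $O(k\log n)$ segments. The logarithmic factors are large, and we make no claim of practicality. We leave open whether a constant number of passes suffices for squared error.

## 2 Understanding the average rank error

### 2.1 Models and losses.

Let $U=2^\ell\ge n$, with $n$ known. The stream is an arbitrary ordering of keys $x_1\le\dots\le x_n$ from $\{1,\dots,U-1\}$. A *model* is a nondecreasing function $f:\{0,\dots,U\}\to\{0,\dots,n\}$ with $f(0)=0$ and $f(U)=n$. Fix $p\ge1$, let $q=p+1$, and define
$$L(f)=\sum_{i=1}^n|i-f(x_i)|^p,\qquad \Lambda(f)=L(f)+n,\qquad u_f=R-f .$$
The mean error is $L(f)/n$. For $p=1$ and distinct keys, this is the measure used in [19].

A family $\mathcal M$ consists of models with $d$-bit names. We do not count the workspace needed to evaluate one model from its name. Let $f^*\in\mathcal M$ minimize $L$, and put $\mathrm{OPT}=L(f^*)/n$ and $\Lambda^*=\Lambda(f^*)$.

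An algorithm *$\varepsilon$-evaluates* $\mathcal M$ if, with probability at least $0.9$, its final memory yields estimates with
$$|\hat L(f)-L(f)|\le\varepsilon\Lambda(f)\quad\text{for all }f\in\mathcal M.$$
After rescaling $\varepsilon$, the minimizer of $\hat L$ has mean error at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$. We assume $1/n\le\varepsilon\le1/2$. The symbol $\lesssim$ hides constants depending only on $p$, $\tilde O$ hides powers of $\ell$, and $c$ denotes a sufficiently small constant.

Requiring monotonicity loses little. Suppose that an integer function $g$ is monotone, in either direction, on each of $k$ intervals $(a,b]$. Replace each decreasing piece by the constant $i_0$, the last position in that interval with $g(x_{i_0})\ge i_0$, or $R(a)$ if there is none. Then clamp each piece to $[R(a),R(b)]$. This gives a model, costs $O(k\ell)$ more bits, and increases no key's error.

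### 2.2 Two classical sketches.

We use two linear sketches of a vector $y$ with $\mathrm{poly}(U)$ coordinates.

* The AMS sketch [1] with $O(d+\ell)$ counters returns a value in $[\|y\|_2^2,2\|y\|_2^2]$ with failure probability $2^{-d}/\mathrm{poly}(U)$.
* CountSketch [3] with width $B$ and $O(\ell)$ rows estimates every coordinate to within $\theta$, with failure probability $1/\mathrm{poly}(U)$, provided that
$$\sum_i\min\{1,y_i^2/\theta^2\}\le B/10.\tag{2.1}$$
Indeed, one row fails with probability at most $1/10$, by a union bound over coordinates larger than $\theta$ and Chebyshev's inequality for the rest. Integer vectors get integer estimates.

The function $R$ is a sum of one step function per key. For any linear map $\Phi$ fixed before a pass, we can therefore sketch $\Phi(R)$ during the pass. Afterwards we obtain the sketch of $\Phi(u_f)$, for any $f$, by subtraction.

### 2.3 Probes and variation.

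The $j$th *probe* of a model $f$ is $z_j(f)=\max\{t:f(t)\le j\}$. Its error is $e_j(f)=R(z_j(f))-j$. The loss can be measured at the probes instead of the keys, much as the area between two monotone curves can be sliced in either direction.

**Lemma 2.1.** $L(f)=\sum_{j=0}^{n-1}|e_j(f)|^p$.

*Proof.* We have $f(x_i)\le j$ if and only if $i\le R(z_j)$. Let $\omega(m)=m^p-(m-1)^p$. Sum $\omega(i-j)$ over the pairs with $f(x_i)\le j<i$, in both orders. This gives $\sum_i(i-f(x_i))_+^p=\sum_j(e_j)_+^p$. Summing $\omega(j-i+1)$ over the pairs with $i\le j<f(x_i)$ gives $\sum_i(f(x_i)-i)_+^p=\sum_j(-e_j)_+^p$. ∎

Give key $i$ the *charge* $1+|i-f(x_i)|^p$, and probe $j<n$ the charge $1+|e_j|^p$. Each kind of charge sums to $\Lambda(f)$. For a point $t$ and an integer $0\le w\le|u_f(t)|$, define the *key window* and the *probe window* of width $w$ at $t$:

* If $u_f(t)>0$, they are $i\in(R(t)-w,R(t)]$ and $j\in[f(t),f(t)+w)$.
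* If $u_f(t)<0$, they are $i\in(R(t),R(t)+w]$ and $j\in[f(t)-w,f(t))$.

In the first case $x_i\le t\le z_j$, and in the second $z_j<t<x_i$. By monotonicity, the absolute errors in a window are at least $w-1,w-2,\dots,0$. So **every window of width $w$ has charge $\Omega(w^q)$**.

For an interval $I=(a,b]$, write $v(I)=v(b)-v(a)$. The classical $q$-*variation* $V(v)$ is the maximum of $\sum_I|v(I)|^q$ over families of disjoint intervals. Note that $V^{1/q}$ is a seminorm.

**Lemma 2.2.** *Every model satisfies $V(u_f)\lesssim\Lambda(f)$ and $\sum_t(f(t)-f(t-1))^q\lesssim\Lambda(f)$.*

*Proof.* Let $I=(a,b]$ and $w=\lceil|u_f(I)|/2\rceil$. If $u_f(I)>0$, then $R(I)\ge w$, and either $u_f(b)\ge w$ or $u_f(a)\le-w$. The corresponding key window lies in $(R(a),R(b)]$. If $u_f(I)<0$, then $f(I)\ge w$, and either $u_f(a)\ge w$ or $u_f(b)\le-w$. The corresponding probe window lies in $[f(a),f(b))$. Disjoint intervals thus receive disjoint windows, which proves the first bound.

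A jump of size $g$ makes $g$ probes coincide. Their errors are distinct integers, so their charge is $\Omega(g^q)$. ∎

Finally, let $N(v)=\sum_Iv(I)^2$, summed over all dyadic intervals $I\subseteq(0,U]$. These have $\ell+1$ different lengths, and any interval is a disjoint union of at most $2\ell$ of them. For $p=1$, it follows that
$$N(v)\le(\ell+1)V(v),\qquad V(v)\le2\ell N(v).\tag{2.2}$$

## 3 The probe sketch

If we knew $f$ beforehand, Lemma 2.1 would make $L(f)$ a norm estimation problem. The difficulty is that the $2^d$ models have different probes. We organize them using a *hint*: a function $h:\{0,\dots,U\}\to\mathbb R$ together with a number $D\ge V(R-h)$. We describe the estimator for general $p$, and then the two passes for $p=1$.

**Cells.** A *level* is a power of two $\lambda$ with $1\le\lambda<2n$. Its *anchors* are defined by $a_1=0$ and
$$a_{r+1}=\min\{t>a_r:h(t)\ge h(a_r)+2\lambda\}.$$
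Its *cells* are the sets $[a_r,a_{r+1})$, with the last cell extending through $U$. Cells are recomputed from $h$ when needed. Given a model $f$, let $m_C$ be the number of $j<n$ with $z_j(f)\in C$.

**Sampling cells.** Fix an accuracy $\gamma\le1/8$ and a power of two $\delta\in[c\gamma,2c\gamma)$. Put $T=\ell/\delta$ and $S=\ell/\delta^3$. A *trial* with *guess* $\Gamma$ samples the cells of level $\lambda$ pairwise independently with probability
$$\rho_\lambda=\min\{1,S\lambda^q/\Gamma\},$$
rounded up to a power of two. Different levels are independent. The trial *recovers* if it finds integer functions $\hat R_\lambda$ with $|\hat R_\lambda-R|\le\delta\lambda$ on every sampled cell of every level.

**Estimating the loss.** Let $\psi_\lambda(y)=\min(y,\lambda)^p-\min(y,\lfloor\lambda/2\rfloor)^p$, so that $\sum_\lambda\psi_\lambda(y)=y^p$ on $[0,n]$. The trial's estimate of $L(f)$ is
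$$Z=\sum_\lambda\frac1{\rho_\lambda}\sum_{\substack{C\text{ sampled}\\ m_C\le T\lambda}}\ \sum_{j<n:\,z_j(f)\in C}\psi_\lambda\big(|\hat R_\lambda(z_j(f))-j|\big).$$
The guesses are the powers of two in $[n,\,2(n^q+n+D)]$. For each guess we run $O(d+\ell)$ independent trials and take the median $Z_\Gamma$. We scan the guesses downwards and return $\hat L(f)=Z_\Gamma$ at the first one with $Z_\Gamma+n+D>\Gamma/4$.

**The first pass.** Maintain an AMS sketch of the dyadic counts $R(I)$. It gives an estimate $\hat N(f)$ of $N(u_f)$ for every $f\in\mathcal M$. Let $h$ minimize $\hat N$, and set $D=2\ell\hat N(h)$.

**The second pass.** For each trial and level, define a linear map $\Phi_\lambda$ as follows. For every sampled cell $[a,b]$, the vector $\Phi_\lambda(v)$ contains $v(a)$, and $v(I)$ for all dyadic $I\subseteq(a,b]$. Maintain a CountSketch of $\Phi_\lambda(R)$ of width $O(\ell^5/\delta^5)$.

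To evaluate $f$, subtract the sketch of $\Phi_\lambda(f)$. For $t$ in a sampled cell, $u_f(t)$ is a sum of at most $2\ell+1$ coordinates of $\Phi_\lambda(u_f)$. Let $\hat R_\lambda(t)$ be $f(t)$ plus the sum of their estimates.

## 4 Analysis

**Theorem 4.1.** *For $p=1$, the probe sketch $\varepsilon$-evaluates any family of models with $d$-bit names in two passes and $\tilde O(d/\varepsilon^5)$ bits. In particular, it finds a member of the family with mean absolute error at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$.*

We first show that one set of cells serves every model, and then that sampling these cells estimates the loss. Both steps hold for every $p$. Last, we show that the second pass recovers.

**Analyzing the cells.**

**Lemma 4.2.** *For every model $f$ and level $\lambda$,*
$$\text{(a)}\ \sum_r\min(|u_f(a_r)|,\lambda)^q\lesssim\Lambda(f)+D,\qquad\text{(b)}\ \sum_C(m_C-2\lambda)_+^q\lesssim\Lambda(f)+D.$$

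*Proof.* (a) The first anchor contributes nothing. Call a later anchor $a_r$ *crowded* if $R(a_r)-R(a_{r-1})<\lambda$. Then $R-h$ changes by more than $\lambda$ on $(a_{r-1},a_r]$. There are at most $D/\lambda^q$ crowded anchors, and they contribute at most $D$.

The ranks of the remaining anchors are pairwise at least $\lambda$ apart. Their key windows of width $\min(|u_f(a_r)|,\lambda)$ therefore cover each key at most twice. These anchors contribute $O(\Lambda(f))$.

(b) For $C=[a,b]$ we have $m_C=f(b+1)-f(a)$, taking $f(U+1)=n$. Since $h(b)-h(a)<2\lambda$,
$$(m_C-2\lambda)_+\le|(f-h)((a,b])|+f(b+1)-f(b).$$
Sum the $q$th powers, and apply $V(f-h)\lesssim V(u_f)+D$ and Lemma 2.2. ∎

**Analyzing the estimator.** Call a guess *valid* for $f$ if $\Gamma\ge\Lambda(f)+D$.

**Lemma 4.3.** *Suppose that, for every $f\in\mathcal M$ and every guess valid for $f$, a trial recovers with probability at least $0.8$. Then, with probability $1-1/\mathrm{poly}(U)$, all $f\in\mathcal M$ satisfy*
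$$|\hat L(f)-L(f)|\le8\gamma(\Lambda(f)+D).$$

*Proof.* Fix $f$ and a valid guess. Let $Z_0$ be the estimate computed with $R$ in place of each $\hat R_\lambda$. There are three sources of error.

*Omitted cells.* By Lemma 2.1, $\mathbb EZ_0$ is $L(f)$ minus the contribution of cells with $m_C>T\lambda$. Such a cell contributes at most $m_C\lambda^p\le m_C^q/T^p$, and $m_C\le2(m_C-2\lambda)$. By Lemma 4.2(b), the total over all levels is $O(\ell\Gamma/T)=O(\delta\Gamma)$.

*Sampling.* Before reweighting, a retained cell contributes at most $T\lambda^q$. These contributions sum to at most $L(f)$ over all cells and levels. Levels with $\rho_\lambda=1$ have no variance, so
$$\operatorname{Var}Z_0\le(T\Gamma/S)\,L(f)\le\delta^2\Gamma^2.$$

*Approximate ranks.* Suppose that the trial recovers. The function $\psi_\lambda$ is $p\lambda^{p-1}$-Lipschitz and vanishes on integers at most $\lambda/2$. Replacing $R$ by $\hat R_\lambda$ thus changes a term by at most $p\delta\lambda^p$, and only if $|e_j|\ge\lambda/4$. So $|Z-Z_0|$ is bounded by a function of the sample whose expectation is at most
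$$\sum_j\sum_{\lambda\le4|e_j|}p\delta\lambda^p\lesssim\delta L(f).$$

By Chebyshev's and Markov's inequalities, $|Z-L(f)|\le\gamma\Gamma$ with probability at least $0.7$. With high probability, the medians then satisfy this bound for all $f$ and all valid guesses.

The largest guess is valid. If the scan continues past a valid $\Gamma$, then $\Lambda(f)+D\le\Gamma/4+\gamma\Gamma\le\Gamma/2$, so the next guess is valid too. The scan stops by the time $\Gamma<4n$. When it stops, $\Gamma/4<\Lambda(f)+D+\gamma\Gamma$, and so $\Gamma\le8(\Lambda(f)+D)$. ∎

**Combining the two passes.**

*Proof of Theorem 4.1.* Condition on the AMS estimates being correct for all models. By (2.2) and Lemma 2.2,
$$V(R-h)\le D\le4\ell N(u_{f^*})\lesssim\ell^2\Lambda^*.$$

Fix $f$, a valid guess, and a level. Let $y=\Phi_\lambda(u_f)$ and $\theta=\delta\lambda/(2\ell+1)$. Here $q=2$, so Lemmas 2.2 and 4.2(a) bound exactly the quantity that CountSketch needs:
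$$\mathbb E\sum_i\min\{1,y_i^2/\theta^2\}\le\frac{\rho_\lambda}{\theta^2}\Big(\sum_r\min(|u_f(a_r)|,\lambda)^2+N(u_f)\Big)\lesssim\frac{\rho_\lambda\ell\Gamma}{\theta^2}\lesssim\frac{\ell^4}{\delta^5}.$$
By Markov's inequality, (2.1) holds at all levels with probability at least $0.9$. In that case all coordinates are estimated to within $\theta$ with high probability, and the trial recovers.

Take $\gamma=c\varepsilon/\ell^2$. Since $\Lambda^*\le\Lambda(f)$, Lemma 4.3 gives error at most $\varepsilon\Lambda(f)$. We store the name of $h$ and $\tilde O(d)$ CountSketches of $\tilde O(\varepsilon^{-5})$ bits each. ∎

Both passes are linear sketches. The theorem therefore also holds with deletions, and gives a two-round protocol for keys spread over many machines.

As in [19], we can retain a worst-case guarantee. Run a GK sketch alongside, and clamp each prediction to the rank interval that it certifies. Every query then has GK's error bound, and for distinct keys no key's error increases.

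## 5 Piecewise-linear models

A *segment* is a function $t\mapsto\lfloor\alpha t+\beta\rfloor$ with $\alpha\ge0$, clamped between two integers in $[0,n]$. Let $\mathcal S_k$ consist of the models that are made of at most $k\le n$ segments on $\{1,\dots,U-1\}$. By Section 2.1, its best member is at least as good as any rounded piecewise-linear function with $k$ pieces, continuous or not.

The lines $\alpha t+\beta=i$, for integers $0\le t\le U$ and $0\le i\le n$, cut the $(\alpha,\beta)$-plane into $\mathrm{poly}(U)$ faces. Each face contains a rational point with $O(\ell)$ bits. So there are $\mathrm{poly}(U)$ segments, and Theorem 4.1 trains $\mathcal S_k$ in $\tilde O(k/\varepsilon^5)$ bits. A greedy method in the style of [7] avoids the exhaustive search.

**Theorem 5.1.** *For $p=1$ and $\mathcal M=\mathcal S_k$, two passes, $\mathrm{poly}(k\ell/\varepsilon)$ bits, and $\mathrm{poly}(U)$ time suffice to find, with probability $0.9$, a model with $O(k\log n)$ segments and mean error at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon$.*

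*Proof.* For a dyadic interval $I$ with halves $I',I''$, let $w_I(v)=v(I')-v(I'')$ be its Haar coefficient. Suppose that $v(0)=v(U)$. Summing the identity $2v(I')^2+2v(I'')^2=v(I)^2+w_I(v)^2$ gives
$$N(v)\le\|w(v)\|_2^2\le2N(v).$$

Let $g$ be $f^*$ without rounding. It has $O(k)$ linear pieces, so $w(g)$ has $O(k\ell)$ nonzero entries. The function $f^*-g$ is bounded by $1$ and has total variation $O(n)$. Hence $N(R-g)\lesssim\ell\Lambda^*$.

The top $2K$ estimates of a CountSketch of width $O(K)$ are, with high probability, within a factor two of the best $K$-sparse approximation in Euclidean norm [18, Theorem 3.1]. Apply this to $w(R)$ in the first pass, with $K=O(k\ell)$. Let $h$ have the recovered coefficients, with $h(0)=0$ and $h(U)=n$. Then $N(R-h)\lesssim\ell\Lambda^*$, and an independent AMS sketch supplies $D$ with $V(R-h)\le D\lesssim\ell^2\Lambda^*$.

Run the second pass for the family $\mathcal S_{O(k\log n)}$, with $\gamma=c\varepsilon/(k\ell^2)$. Each estimate takes polynomial time and has error $O(c\varepsilon/k)(\Lambda(f)+\Lambda^*)$.

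A *move* chooses an interval $(a,b]$, integers $0\le v_1\le v_2\le n$, and a segment with values in $[v_1,v_2]$. It installs the segment on $(a,b]$, and replaces $f$ by $\min(f,v_1)$ on the left and $\max(f,v_2)$ on the right. There are $\mathrm{poly}(U)$ moves, and each adds at most two segments. Start from one segment, and repeatedly make the move with the least estimated loss. We also allow the empty move.

Consider the move that installs a piece of $f^*$, clamped to $[v_1,v_2]=[R(a),R(b)]$. It increases no error outside $(a,b]$ and does at least as well as $f^*$ inside. One of these moves therefore reduces the excess $X=(L(f)-L(f^*))_+$ by at least $X/k$. The move we choose leaves excess at most
$$\Big(1-\frac1{2k}\Big)X+O(c\varepsilon/k)\Lambda^*.$$
Initially $X\le n^2$, so $X\le\varepsilon\Lambda^*$ after $O(k\log n)$ moves. ∎

## 6 Squared error and higher powers

Let $\kappa=\max\{0,(p-2)/(p+1)\}$.

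**Theorem 6.1.** *For every fixed $p\ge1$, any family of models with $d$-bit names can be $\varepsilon$-evaluated in $O(\log n)$ passes and $d\,n^\kappa\,\mathrm{poly}(\ell/\varepsilon)$ bits. For $p=2$, $O(\log\log n)$ passes suffice.*

In our lower bounds, the output may be any function on the universe determined by the algorithm's final memory and random bits.

**Theorem 6.2.** *Fix $p>2$. An $r$-pass algorithm that achieves mean error $O(\mathrm{OPT}+1)$ against $\mathcal S_3$ with probability $0.9$ needs $\Omega(n^\kappa/r)$ bits, even for distinct keys and $U=O(n)$.*

### 6.1 Recovering cells for any power.

**Lemma 6.3.** *Given a model $h$ and a number $D\ge\Lambda(h)$, two passes and $d\,n^\kappa\,\mathrm{poly}(\ell/\gamma)$ further bits suffice to estimate every $L(f)$, $f\in\mathcal M$, to within $\gamma(\Lambda(f)+D)$, with probability $1-1/\mathrm{poly}(U)$.*

*Proof.* By Lemma 2.2, we may multiply $D$ by a constant so that $(h,D)$ is a hint. By Lemma 4.3 and a rescaling of $\gamma$, it suffices to make a trial with $\Gamma\ge\Lambda(h)$ recover. Write $P$ for any quantity that is $\mathrm{poly}(\ell/\gamma)$. In the first pass we flag at most $P$ sampled cells per level, so that $\hat R_\lambda=h$ works on all the others.

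Let $\tau=\delta\lambda/4$. If $\tau<1$, flag every sampled cell. There are at most $n+1$ cells and $\Gamma\ge n$, so the expected number flagged is at most $P$.

Otherwise, choose a uniformly random residue class $J$ modulo $\tau$. Assign to each sampled cell $[a,b]$ the indices $j\in J\cap[0,n)$ that lie in $[h(a)-\tau,h(b)+\tau]$. Let $y$ list the errors $e_j(h)$ of all assigned indices. An index is eligible for $O(1)$ cells, so it appears with probability $O(\rho_\lambda/\tau)$. Therefore
$$\mathbb E\dim y\le P\min(n/\lambda,\lambda^p)\le Pn^{p/q},\qquad\mathbb E\sum_j|y_j/\tau|^p\lesssim\rho_\lambda\Gamma/\tau^q\le P.$$
With a larger $P$, these bounds and the one for $\tau<1$ hold at all levels with probability $0.95$. They imply $\sum_j\min\{1,y_j^2/\tau^2\}\le Pn^\kappa$. For $p\le2$ this holds termwise. For $p>2$ it follows from Hölder's inequality, since $(p/q)(1-2/p)=\kappa$.

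A CountSketch of width $Pn^\kappa$ thus estimates $y$ to within $\tau$. Flag a cell if one of its estimates exceeds $2\tau$ in absolute value. At most $P$ coordinates have $|y_j|>\tau$, so at most $P$ cells are flagged. We abandon the trial if there are more.

In an unflagged cell, all assigned errors are at most $3\tau$. For a point $t$ of that cell, choose $j\in J$ with $j<h(t)\le j+\tau$. Then $z_j(h)<t\le z_{j+\tau}(h)$, so
$$j-3\tau\le R(t)\le j+4\tau.$$
The lower bound is trivial if $j<0$, and the upper bound if $j+\tau\ge n$. Hence $|R(t)-h(t)|\le\delta\lambda$.

In the second pass, for each flagged cell $[a,b]$, count $R(a)$ exactly and keep a GK sketch of the keys in $(a,b]$. With accuracy $\eta$, this sketch uses $O(\eta^{-1}\log n)$ words and errs by at most an $\eta$ fraction of its keys [8]. If $(a,b]$ holds more than $(K+2)\lambda$ keys, then $R-h$ grows by more than $K\lambda$ on it. At most $\Gamma/(K\lambda)^q$ cells do so. For a suitable $K=O(S\ell)$, with probability $0.95$ none of them is sampled at any level. Taking $\eta=\delta/(2K+4)$ and rounding to the nearest integer completes the recovery. ∎

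### 6.2 Improving a hint for squared error.

**Lemma 6.4.** *Let $p=2$, let $h$ be a model, and put $\Delta=\Lambda(h)+\Lambda^*$. In two passes and $\tilde O(d)$ further bits we can find, with probability $1-1/\mathrm{poly}(U)$, a model $h'$ with $\Lambda(h')\lesssim\ell^3\sqrt{\Delta\Lambda^*}$. It is determined by $h$ and two members of $\mathcal M$.*

*Proof.* The first pass finds a band around $h$ that contains most positions. The second fits a model inside the band. Write $z_j=z_j(h)$ for $0\le j\le n$, so that $z_n=U$, and let $A(f)=\sum_ju_f(z_j)^2$.

*Step 1: bounding $A(f^*)$.* Fix a level $\lambda$ and cut the positions into strips of $\lambda$ consecutive integers. Call a strip *bad* if it contains $R(t)$ for some $t$ with $|u_{f^*}(t)|\ge\lambda$. Take one key window of width $\lambda$ per bad strip. These cover each key at most three times, so there are $b\lesssim\Lambda^*/\lambda^3$ bad strips.

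If $m$ indices $j<n$ have $R(z_j)$ in one strip, their probe charge under $h$ is $\Omega((m-\lambda)_+^3)$. By Hölder's inequality, the number of $j$ with $|u_{f^*}(z_j)|\ge\lambda$ is $O(b\lambda+b^{2/3}\Delta^{1/3})$. Multiplying by $4\lambda^2$ and summing over levels gives
$$A(f^*)\lesssim\ell\,(\Lambda^*)^{2/3}\Delta^{1/3}\le\ell\sqrt{\Delta\Lambda^*}.$$
In the first pass, an AMS sketch finds $g\in\mathcal M$ with $A(g)\le2A(f^*)$.

*Step 2: the band.* For $0\le j,m\le n$, define
$$\phi(j)=g(z_j),\qquad y_j=1+|\phi(j)-j|,\qquad s(m)=\max_j\big(y_j-|m-j|/4\big).$$
Then $s\ge1$ and $s$ is $\frac14$-Lipschitz. By Lemma 2.1, $\sum_jy_j^2\lesssim n+A(g)+L(h)\lesssim\ell\Delta$.

Since $\phi$ is nondecreasing, the values of $y$ from index $j$ to index $\phi(j)$ are at least $y_j,y_j-1,\dots,1$. This shows that $y_j^3\lesssim\ell\Delta$. Moreover, if $j$ attains $s(m)$, then $|m-j|\le4y_j$. The average of $y$ on $[m-5y_j,m+5y_j]$, extending $y$ by zero, is thus $\Omega(s(m))$. The Hardy–Littlewood maximal inequality for square-summable sequences gives $\sum_ms(m)^2\lesssim\ell\Delta$.

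Partition $\{0,\dots,n\}$ from left to right into intervals $Q$ of $\lceil s_Q/2\rceil$ elements, where $s_Q=s(\min Q)$. The last interval may be shorter. On $Q$ we have $|s-s_Q|\le s_Q/8$. Bounding the last $s_Q$ by $\max_jy_j$, we obtain
$$\sum_Qs_Q^3\lesssim\ell\Delta.$$

*Step 3: the second fit.* Let $B_Q=\{t\ge1:h(t)\in Q\}$, and define
$$W(f)=\sum_Qs_Q\sum_{\text{dyadic }I\subseteq B_Q}u_f(I)^2.$$
Let $V_Q$ be the $3$-variation of $u_{f^*}$ over subintervals of $B_Q$. By Lemma 2.2, $\sum_QV_Q\lesssim\Lambda^*$. The total variation of $u_{f^*}$ on $B_Q$ is at most $v_Q=2R(B_Q)+V_Q^{1/3}$. The keys of $B_Q$ have distinct positions, and $h$ maps all of them into $Q$. Their charge under $h$ is therefore $\Omega((R(B_Q)-|Q|)_+^3)$, and so $\sum_Qv_Q^3\lesssim\ell\Delta$.

Apply Cauchy–Schwarz at each dyadic length, and then Hölder's inequality with exponents $3,6,2$:
$$W(f^*)\le(\ell+1)\sum_Qs_Q\,v_Q^{1/2}\,V_Q^{1/2}\lesssim\ell^{3/2}\sqrt{\Delta\Lambda^*}.$$
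The quantity $A(f)+W(f)$ is the squared norm of a linear image of $u_f$. In the second pass, an AMS sketch therefore finds $f\in\mathcal M$ with $A(f)+W(f)\lesssim\ell^{3/2}\sqrt{\Delta\Lambda^*}$.

Let $h'(t)$ be $f(t)$ clamped to the integers within $4s(h(t))$ of $h(t)$. Both maps $m\mapsto m\pm4s(m)$ are nondecreasing, and $h'$ lies between $f$ and $h$. So $h'$ is a model.

*Step 4: keys inside the band.* Suppose that $|i-h(x_i)|\le4s(h(x_i))$. Clamping does not increase this key's error, and each $B_Q$ contains $O(s_Q)$ such keys. The error of $f$ is at most $|u_f(x_i)|$ plus the multiplicity of $x_i$. The squared multiplicities, summed over all keys, equal $\sum_t(R(t)-R(t-1))^3$. This is $O(\Lambda^*)$ by Lemma 2.2 applied to $f^*$.

For $x_i\in B_Q$ we have
$$u_f(x_i)^2\le2\min_{j\in Q}u_f(z_j)^2+4\ell\sum_{\text{dyadic }I\subseteq B_Q}u_f(I)^2.$$
The minimum is zero for the last $Q$, because $u_f(z_n)=0$. Every other $Q$ has $|Q|\ge s_Q/2$. These keys thus contribute $O(\Lambda^*+A(f)+\ell W(f))$ to $L(h')$.

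*Step 5: keys outside the band.* Let $m=h(x_i)$, and suppose that $k_i=|i-m|>4s(m)$. Then $k_i\ge5$, and the error of $h'$ is at most $2k_i$. Take the first $\lceil k_i/4\rceil\le2k_i/5$ indices $j$ from $m,m+1,\dots$ if $i>m$, and from $m-1,m-2,\dots$ if $i<m$. In the first case $R(z_j)\ge i$, and in the second $R(z_j)<i$. In both cases,
$$|\phi(j)-m|\le|j-m|+s(j)\le\tfrac25k_i+\tfrac14k_i+\tfrac1{10}k_i=\tfrac34k_i.$$
So $i$ lies between $\phi(j)$ and $R(z_j)$, and $|i-\phi(j)|\ge k_i/4$.

Sum $|i-\phi(j)|$ over all these pairs $(i,j)$. A fixed $i$ contributes at least $k_i^2/16$, and a fixed $j$ contributes at most $(R(z_j)-\phi(j))^2$. Hence $\sum_ik_i^2\le16A(g)$. Adding this to Step 4 proves the lemma. ∎

*Proof of Theorem 6.1.* Start with any $h\in\mathcal M$ and $D=n^q+n$. Apply Lemma 6.3 with $\gamma=1/8$, let $h'$ minimize $\hat L$, and set $D'=2(\hat L(h')+n+D/8)$. Then
$$\Lambda(h')\le D'\le3\Lambda^*+D/2.$$
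After $O(\log n)$ rounds, $D\le7\Lambda^*$. One more application, with $\gamma=\varepsilon/8$, gives the required estimates.

For $p=2$, iterate Lemma 6.4 instead. Each round replaces the ratio $\Delta/\Lambda^*$ by $O(\ell^3\sqrt{\Delta/\Lambda^*})$. After $O(\log\log n)$ rounds, $\Lambda(h)\lesssim\ell^6\Lambda^*$. The model $h$ is stored as $O(\log\log n)$ names and evaluated recursively. By Lemma 2.1, one AMS pass gives $D\in[\Lambda(h),2\Lambda(h)]$. Finish with Lemma 6.3 and $\gamma=c\varepsilon/\ell^6$. ∎

### 6.3 The matching lower bound.

*Proof of Theorem 6.2.* In the Gap-$\ell_\infty$ problem, Alice and Bob hold $a,b\in\{0,\dots,m\}^M$. Either all coordinates differ by at most $1$, or one coordinate differs by $m$ and the others by at most $1$. Bar-Yossef et al. [2] show that deciding which takes $\Omega(M/m^2)$ bits of communication. Their proof uses only inputs of these two forms.

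Slot $\sigma$ consists of the keys $2\sigma-1$, for Alice, and $2\sigma$, for Bob. Give coordinate $i$ two consecutive groups of $m$ slots.

* In the first group, Alice inserts her key in slots $1,\dots,a_i$, and Bob inserts his in slots $b_i+1,\dots,m$.
* In the second group, Alice uses slots $a_i+1,\dots,m$, and Bob uses slots $1,\dots,b_i$.

Take $M=\lfloor n/(2m)\rfloor$, and let Bob pad to $n$ keys with one key in each further slot.

In the near case, every key $x$ has position $x/2+O(1)$. In the far case, this fails only in one group, which holds $2m$ consecutive keys. There the $p$th powers of the deviations sum to $\Omega(m^q)$, but a line of slope one is exact. In both cases, three segments give $\mathrm{OPT}=O(1)$, so the output $\hat f$ has loss $O(n)$.

By Minkowski's inequality, $\sum_x|\hat f(x)-x/2|^p\le Cn$ in the near case, for some constant $C$. If $m$ is a large enough multiple of $n^{1/q}$, the sum exceeds $2Cn$ in the far case. The players simulate the algorithm and share its final state. Each then reports whether the sum over their own keys exceeds $Cn$. With space $s$, this takes $O(rs)$ bits. Thus $rs=\Omega(n/m^3)=\Omega(n^\kappa)$. ∎

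## 7 One pass and stream order

The experiments in [19] show that the accuracy of interpolating sketches can depend heavily on arrival order. For $p=1$, we show that this dependence is inherent in the one-pass problem.

**Theorem 7.1.** *Let $\alpha\ge1$ and $\beta\ge0$. A one-pass algorithm that, in every order, achieves mean absolute error $\alpha\,\mathrm{OPT}+\beta$ against $\mathcal S_3$ with probability $0.9$ needs $\Omega(\lfloor n/(8\alpha(8\beta+1))\rfloor)$ bits. This holds even for distinct keys and $U=O(n^2)$.*

Thus, for constant $\alpha$, $s=o(n)$ bits force an additive error of $\Omega(n/s)$. KLL already achieves this error with $s$ words and no model.

*Proof.* Let $\mu=\lfloor8\beta\rfloor+1$ and $m=\lfloor n/(8\alpha\mu)\rfloor$. We reduce from Index, in which Alice holds $m$ bits and Bob must learn the $b$th from one message. This takes $\Omega(m)$ bits [14].

Use $m$ consecutive blocks of length $3n$. In each block, Alice inserts $\mu$ distinct keys. She puts them in the left third if the corresponding bit is $1$, and in the right third otherwise. Bob then inserts $n-m\mu\ge n/2$ consecutive keys in the middle third of block $b$.

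A line of slope one predicts Bob's positions exactly. To the left of his keys use $\lfloor\mu t/(3n)\rfloor$, and to the right add $n-m\mu$ to that line. Each of Alice's keys then has error at most $\mu$, so $L(f^*)\le m\mu^2$. The output therefore has loss at most $\alpha m\mu^2+\beta n<n\mu/4$.

The two values of the $b$th bit give positions for Bob's keys that differ by $\mu$ each, and so by at least $n\mu/2$ in total. Only the true value gives the output a loss below $n\mu/4$ on those keys. So Bob learns the bit. ∎

In random order, the additive error drops below even the $\sqrt n$ fluctuations of a random half of the data. The exponent $1/3$ also appears in McGregor and Valiant's algorithm for a single quantile [17].

**Theorem 7.2.** *If the keys arrive in uniformly random order, then one pass and $d\,\mathrm{poly}(\ell/\varepsilon)$ bits suffice to find, with probability $0.9$, a member of $\mathcal M$ with mean absolute error at most $(1+\varepsilon)\mathrm{OPT}+\varepsilon n^{1/3}$.*

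*Proof.* Let $m=\lfloor c\varepsilon^2n^{2/3}/\ell\rfloor$. If $m=0$, store the stream. Otherwise, let $R_1$ and $R_2$ be the rank functions of the first $m$ keys and the next $m$ keys. Dropping the first group and doubling the second gives a data set of $n$ keys with rank function $R'=R-R_1+R_2$. All of this data set arrives after time $m$.

Hoeffding's inequality for sampling without replacement gives $\|R'-R\|_\infty\lesssim\sqrt{m\ell}$ with probability $0.99$. By Lemma 2.1, every model's losses on the two data sets then differ by at most $\varepsilon n^{4/3}$.

Each of $R_1(I)$ and $R_2(I)$ has mean $mR(I)/n$, and variance at most this mean. By Markov's inequality, $N(\frac nmR_1-R')\le K$ with probability $0.99$, for a known $K=O(\ell n^2/m)$. Run the first pass of the probe sketch on $\frac nmR_1$ to obtain $h$, and set $D=4\ell(\hat N(h)+K)$. By (2.2) and Lemma 2.2 for the modified data,
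$$V(R'-h)\le D\lesssim\ell^2\Lambda^*+\ell^3n^{4/3}/\varepsilon^2.$$
Use the rest of the stream to run the second pass on $R'$, with $\gamma=c\varepsilon^3/\ell^3$. As in Theorem 4.1, the trials recover. Lemma 4.3 then estimates every $L(f)$ to within $O(\varepsilon)(L(f)+n^{4/3})$. Return the minimizer and rescale $\varepsilon$. ∎
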